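# Learning Total Orders with Few Changes of Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that must predict every comparison of an unknown total order on $n$ objects makes $n-1$ mistakes if it selects the query sequence, and $\Theta(n\log n)$ mistakes if an adversary does. We ask how often the learner must revise its query sequence to keep this advantage. The learner announces the sequence in $r$ installments, or rounds, but still receives feedback after every prediction.

For randomized learners, the optimal expected number of mistakes is $\Theta(n\log^{(r)}n)$, where $\log^{(r)}$ is the $r$-fold iterated logarithm. With $\log^* n+\omega(1)$ rounds it is $(1+o(1))n$. More generally, if the pairs to be predicted are the edges of any $d$-regular graph, the optimum is $\Theta(n\log^{(r)}d)$. For deterministic learners predicting all pairs, the optimum is $\Theta(n\log n/\log(2+r/\log n))$ when $r\le n$, so a linear mistake bound requires $n^{\Omega(1)}$ rounds. Finally, with unlimited rounds, the randomized optimum is exactly $n-H_n$, where $H_n$ is the $n$th harmonic number. All of our algorithms run in polynomial time.

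**Keywords:** Total Orders, Mistake-Bounded Learning, Self-Directed Learning, Limited Adaptivity, Acyclic Orientations, Chromatic Polynomial

## 1 Introduction

Goldman, Rivest, and Schapire [12] introduce the problem of learning a total order with a gambler who bets on every game of a round-robin tournament. The teams have a fixed but unknown ranking, and the better team always wins. If an adversary schedules the games, the gambler loses $\Theta(n\log n)$ bets. If the gambler schedules them, an insertion sort due to Winkler loses only $n-1$, and no deterministic strategy does better.

Insertion sort needs a new schedule for each team, whereas a tournament normally publishes its schedule in a few stages. This leads to our question. *How much of the benefit of self-direction remains when the schedule must be announced in $r$ rounds?*

The two extreme models have been studied for general concept classes. One round is the best-order model, and unlimited rounds give self-directed learning [5, 6, 13]. Devulapalli and Hanneke [9] characterize the deterministic self-directed mistake bound, and Diakonikolas, Kontonis, Tzamos, and Zarifis [10] give self-directed learners for halfspaces. Recent work on total orders treats counterexamples that may be false [3], and the number of comparisons needed to sort when only the edges of a graph may be compared [4, 8]. We know of no earlier tradeoff between rounds and mistakes for total orders.

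We determine this tradeoff to within constant factors. One round costs $\Theta(n\log n)$ mistakes, so the best fixed schedule is only a constant factor better than the adversary's. For a randomized learner, two rounds cost $\Theta(n\log\log n)$, three cost $\Theta(n\log\log\log n)$, and so on. There is a sharp threshold at $\log^* n$ rounds. The cost is superlinear when $r-\log^*n\to-\infty$, and it is $(1+o(1))n$ when $r-\log^*n\to+\infty$.

The same law holds when not all games are played. If every team has $d$ opponents, the optimum is $\Theta(n\log^{(r)}d)$, whatever the graph of games may be. In this setting a sample of teams cannot be sorted, since the games among them need not determine their order. We replace the rank of a team by the length of a longest chain of known results ending at it.

Deterministic learners behave very differently. They make $\Omega(n\log n)$ mistakes even with $\log n$ rounds, and need polynomially many rounds to reach $O(n)$. By contrast, when one counts comparisons per round instead of mistakes, randomization improves the parallel time of sorting by only a constant factor [2]. The closest earlier result is that of Brodal and Moruz [7], who trade branch mispredictions against the number of comparisons. Our deterministic upper bound uses multiway merging, as theirs does. Their lower bound depends on limiting the comparisons, and in our problem every pair is compared.

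We also find the exact value of unlimited self-direction. For every graph, depth-first search has the best possible distribution of mistakes over the acyclic orientations. For the complete graph it follows that Winkler's algorithm, applied to the objects in random order, is exactly optimal among randomized learners.

Several of our tools are borrowed. Locating objects in a random sample is the idea of samplesort [11]. Samples of size $n/\log^{(i)}n$ are used by Seidel [19], and our leave-one-out arguments follow Haussler, Littlestone, and Warmuth [15]. Iterated-logarithm round tradeoffs are known for sparse set disjointness [17] and for finding the most biased coins [1]. Adversaries that preserve sets of uncompared objects go back to Valiant [20]. The exact lower bound combines a linear independence argument, of the kind used for teaching by Samei, Semukhin, Yang, and Zilles [18], with the polynomial filtration of Varchenko and Gelfand [21].

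Section 2 defines the model. Section 3 treats a bounded number of rounds, first for randomized and then for deterministic learners. Section 4 treats unlimited rounds, and Section 5 gives a summary and some open problems.

## 2 Learning Scenario and Round-Bounded Model

Let $G=(V,E)$ be a known simple graph on $n$ vertices. The *target* is an unknown total order on $V$, and the *instances* are the edges. For an edge $\{u,v\}$ we write $u\to v$ if $u$ precedes $v$. Thus the concept class $C_G$ consists of the acyclic orientations of $G$. The complete graph $K_n$ gives the problem of learning a total order. A complete bipartite graph gives the binary relations whose rows are nested.

In each *trial* the learner predicts the direction of one edge and is then told its true direction. An *$r$-round learner* divides the trials into $r$ rounds, some possibly empty. At the start of a round it announces a *schedule*, an ordered list of edges not yet presented. These edges are then presented in that order. Each prediction may use all earlier feedback, including that of the current round. Every edge must be presented by the end of round $r$.

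We consider two kinds of learner.

- **Deterministic.** $D_r(G)$ is the least worst-case number of mistakes of a deterministic $r$-round learner.
- **Randomized.** The learner may draw uniform random numbers, and the target is fixed beforehand. $R_r(G)$ is the least worst-case expected number of mistakes of such an $r$-round learner.

We write $r=\infty$ when the rounds are unlimited. To bound $R_r(G)$ from below, it suffices to give one distribution on targets that is hard for every deterministic learner.

For $x\ge1$ define
$$\ell_0(x)=x,\qquad \ell_{i+1}(x)=\max\{1,\ln \ell_i(x)\}.$$
This is the precise meaning of $\log^{(i)}x$ above. Let $\ln^*x$ be the least $i\ge1$ with $\ell_i(x)=1$. We write $S+v$ and $S-v$ for the result of adding a vertex to a set or removing it.

## 3 Learning in a Bounded Number of Rounds

### 3.1 Motivation: A Two-Round Season

We first explain informally why a second round helps. The gambler picks $n/\ln n$ teams at random and schedules all games among them. This ranks the sample at a cost of $O(n)$ mistakes.

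In the second round, each remaining team plays the sampled teams from weakest to strongest. The gambler backs it until it loses, and so makes at most one mistake per team. The other games follow in random order. Only games between teams in the same gap of the sample are now in doubt. A typical gap holds about $\ln n$ teams, so these games cost about $\ln\ln n$ mistakes per team. The gambler need not know the gaps when announcing the schedule, because they are used only for predictions.

### 3.2 General Mistake Bounds

All of our superlinear lower bounds use the following lemma.

**Lemma 1** *Let $x,y_1,\dots,y_j$ be independent and uniform on an interval. Suppose a rule is given $y_1,\dots,y_j$, the results of comparing $x$ with $y_1,\dots,y_{j-1}$, and any further data independent of these $j+1$ variables. Then it mispredicts the comparison of $x$ with $y_j$ with probability at least $\frac1{2(j+1)}$.*

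**Proof:** Take the interval to be $[0,1]$. The points $y_1,\dots,y_{j-1}$ cut it into $j$ gaps, each of expected squared length $\frac{2}{j(j+1)}$. So $x$ and $y_j$ fall in the same gap with probability $\frac2{j+1}$. They are then independent and uniform in that gap, and the rule knows nothing more about $x$. Its conditional error is at least $\int_0^1\min\{t,1-t\}\,dt=1/4$. ∎

Define the increasing concave function $\phi(a)=\frac12\ln(1+a/2)$. Comparison with an integral gives
$$\sum_{j=1}^{a}\frac1{2(j+1)}\ge\phi(a).\tag{1}$$

The halving algorithm makes at most $\lg|C_G|$ mistakes against an adversary [16]. On every graph, a fixed schedule gains at most a constant factor over this bound.

**Theorem 1** *For every graph, $R_1(G)\ge\frac18\ln|C_G|$.*

**Proof:** Order the vertices by independent uniform positions in $[0,1]$. Apply Lemma 1 to the successive edges at $v$, giving the rule every position except that of $v$. These edges cost at least $\phi(\deg v)\ge\frac14\ln(1+\deg v)$ expected mistakes. Summing over $v$ counts each mistake twice. Finally, an acyclic orientation can be recovered from its in-degrees by repeatedly removing a source, so $|C_G|\le\prod_v(1+\deg v)$. ∎

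**Observation 1** *If $G$ has $c$ components, then $R_\infty(G)\ge(n-c)/2$.*

**Proof:** Call an arc *reversible* if it is the only directed path from its tail to its head. Reversing such an arc preserves acyclicity. A longest path between the ends of any arc consists of reversible arcs, so every acyclic orientation has at least $n-c$ of them. If two targets differ in just one edge, a deterministic learner mispredicts that edge on exactly one of them. Now average over $C_G$. ∎

### 3.3 An Efficient Randomized Learner

In this section we extend the two-round strategy to any number of rounds and any graph.

**Theorem 2** *Let $G$ have average degree at most $d$, where $d\ge1$. For every $r\ge1$, there is a polynomial-time $r$-round learner that makes at most $n\,\ell_r(d)+8n$ expected mistakes.*

**Proof:** In an acyclic directed graph $\Gamma$, the *height* $h_\Gamma(v)$ is the number of arcs in a longest path ending at $v$. For a vertex set $S$, we write $h_S$ for height in the target orientation of $G[S]$.

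An arc $v\to w$ is *critical* in $\Gamma$ if $v$ is strictly higher than every other in-neighbor of $w$. At most one critical arc enters each vertex. We will charge mistakes to critical arcs, using the following test.

**Lemma 2** *An arc $e=(v\to w)$ is critical in $\Gamma$ if either*

1. *it is the only directed path from $v$ to $w$, and $h_{\Gamma-v}(w)\le h_\Gamma(v)$; or*
2. *$h_{\Gamma-e}(w)\le h_{\Gamma-e}(v)$.*

**Proof:** Let $\Gamma'$ be $\Gamma-v$ in the first case and $\Gamma-e$ in the second. Let $z\ne v$ be an in-neighbor of $w$. In both cases, every path ending at $z$ lies in $\Gamma'$. Thus $h_\Gamma(z)=h_{\Gamma'}(z)<h_{\Gamma'}(w)\le h_\Gamma(v)$. ∎

The learner uses three procedures, each of which breaks ties by vertex name. Suppose the orientation of $G[S]$ is known and $v\notin S$.

The procedure *Sweep*$(v,S)$ lists the edges from $v$ to its neighbors $u\in S$ in nondecreasing order of $h_S(u)$. Call $u$ *implied* if $G[S+v]$ has a directed path of length at least two from $v$ to $u$. The second vertex of such a path is listed before $u$, so the learner recognizes this case in time and correctly predicts $v\to u$. Otherwise it repeats the answer, "into $v$" or "out of $v$," received for the most recent neighbor that was not implied. Its first prediction is "into $v$."

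Let $f(v,S)$ be the number of mistakes made by this procedure.

**Lemma 3** *For every $W\subseteq V$, we have $\sum_{v\in W}f(v,W-v)\le3|W|$.*

**Proof:** Fix $v$, and let $S=W-v$ and $t=h_W(v)$. Every in-neighbor $u$ of $v$ has $h_S(u)<t$. Call an out-neighbor $u$ *early* if it is not implied and $h_S(u)<t$.

Consider the answers for the neighbors that are not implied. With the early neighbors removed, they form a run of "into" followed by a run of "out of." Restoring an early neighbor adds at most two changes. So if there are $k$ early neighbors, then $f(v,S)\le2k+1$.

By part 1 of Lemma 2, an arc from $v$ to an early neighbor is critical in $G[W]$. Over all $v$, there are at most $|W|$ such arcs. ∎

The procedure *Guess*$(\{v,w\},S)$ predicts an edge whose ends have both been swept against $S$. If a directed path of length at least two joins the ends and has its interior in $S$, it predicts the direction of that path. Otherwise it compares $h_{S+v}(v)$ with $h_{S+w}(w)$, and directs the edge toward the end with the larger value. Let $g(\{v,w\},S)$ be $1$ if this prediction is wrong, and $0$ otherwise.

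**Lemma 4** *For every $W\subseteq V$, we have $\sum_{e\in E(G[W])}g(e,W\setminus e)\le|W|$.*

**Proof:** Suppose $v\to w$ is mispredicted with $S=W-v-w$. Then there is no other path from $v$ to $w$ in $G[W]$, and
$$h_{W-v}(w)\le h_{W-w}(v)\le h_W(v).$$
By part 1 of Lemma 2, the arc is critical in $G[W]$. ∎

The procedure *Finish*$(T,L)$, where $L\ge1$, lists the $m$ edges of $G[T]$ in uniformly random order. It is given a provisional prediction for each edge, independent of this order, and uses these predictions for the first $\lfloor m/L\rfloor$ trials. After that, it directs each edge toward the end that is higher in the graph of the edges of $G[T]$ already presented.

**Lemma 5** *If $b$ provisional predictions are wrong, then Finish makes at most $b/L+|T|(1+\ln L)$ expected mistakes.*

**Proof:** The first $\lfloor m/L\rfloor$ trials cost at most $b/L$ in expectation. For a later trial $t$, condition on the set of the first $t$ edges. The last of them is uniform in this set. By part 2 of Lemma 2, it is mispredicted only if it is critical in the graph of these $t$ edges. This has probability at most $|T|/t$. The sum of $1/t$ over $m/L<t\le m$ is at most $1+\ln L$. ∎

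We now describe the learner. Write $\ell_i=\ell_i(d)$, and set
$$\rho_0=0,\qquad \rho_i=\frac{2^{i-r}}{\ell_i}\quad(0<i<r),\qquad\rho_r=1.$$
These numbers are increasing. Let $L_1=d$, and let $L_i=\rho_i/\rho_{i-1}$ for $i\ge2$. Give each vertex an independent uniform number $U_v\in(0,1)$, and put $S_i=\{v:U_v\le\rho_i\}$. In round $i$, with $S=S_{i-1}$ and $T=S_i\setminus S_{i-1}$, the learner does the following.

1. Run *Sweep*$(v,S)$ for every $v\in T$.
2. Run *Finish*$(T,L_i)$ with the provisional predictions *Guess*$(e,S)$.

The schedule for both steps can be announced at the start of the round, and the orientation of $G[S_i]$ is known at its end. All computations take polynomial time.

Fix $i\ge2$, and let $\rho=\rho_{i-1}$ and $\delta=\rho_i-\rho_{i-1}$. Since $S-v$ is independent of $U_v$, Lemma 3 gives
$$\mathbf E\sum_{v\in T}f(v,S)=\frac\delta\rho\,\mathbf E\sum_{v\in S}f(v,S-v)\le3\delta n.$$
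In the same way, Lemma 4 gives
$$\mathbf E\sum_{e\in E(G[T])}g(e,S)=\frac{\delta^2}{\rho^2}\,\mathbf E\sum_{e\in E(G[S])}g(e,S\setminus e)\le\frac{\delta^2n}{\rho}.\tag{2}$$
The last expression is at most $L_i\delta n$. By Lemma 5, round $i$ costs at most $(\rho_i-\rho_{i-1})n(5+\ln L_i)$ expected mistakes. This bound also holds for $i=1$, when the sweeps are empty and $G[T]$ has at most $\rho_1^2dn/2$ expected edges.

For $i\ge2$ we have $L_i\le2\ell_{i-1}$. Hence $\ln L_i\le\ell_i+1\le2\ell_i$ for every $i$, and the total is at most
$$5n+n\sum_{i=1}^{r}\rho_i\ln L_i\le5n+2n\sum_{i<r}2^{i-r}+n(\ell_r+1)\le n\ell_r+8n.$$
This proves the theorem. ∎

#### 3.3.1 Special Case: The Complete Graph

On $K_n$, a few more rounds bring the leading constant down to one.

**Theorem 3** *For every integer $k\ge1$, there is a polynomial-time learner for $K_n$ that uses $\ln^*n+k$ rounds and makes at most $n+9n/(k+1)$ expected mistakes.*

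**Proof:** Take nested samples as above, with rates $\rho_j=j^2/(k+1)^2$ for $1\le j\le k+1$. Use Theorem 2 with $d=n$ to learn the first sample in $\ln^*n$ rounds. The expected cost is at most $9n/(k+1)^2$.

In each of the remaining $k$ rounds, sweep the new vertices and then predict all edges between them by *Guess*. Heights in a complete graph are ranks, so no neighbor is early and each sweep makes at most one mistake. By (2), the guesses made in passing from sample $j$ to sample $j+1$ cost at most
$$\frac{(2j+1)^2\,n}{j^2(k+1)^2}\le\frac{9n}{(k+1)^2}$$
in expectation. Adding these costs gives the result. ∎

### 3.4 A Lower Bound for Randomized Learners

We now show that Theorem 2 is tight on every regular graph.

**Theorem 4** *Let $G$ be $d$-regular, and suppose $\ell=\ell_r(d)\ge30$. Against a uniformly random total order, every $r$-round learner makes at least $\frac n4(\ell-2\ln\ell-8)$ expected mistakes.*

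**Proof:** Order the vertices by independent uniform positions $x_v\in[0,1)$. Fix a deterministic learner that makes $\mu n$ expected mistakes. We may assume $\mu\le\ell/4$. The plan is to reveal the positions with greater precision after each round, while showing that most vertices remain unordered among their nearby neighbors.

Write $\ell_i=\ell_i(d)$, so that $\ell_{i-1}=e^{\ell_i}$ for $1\le i\le r$. Let $\lambda_0=1$ and $d_0=d$. For $0<i<r$, choose an integer power of two $\lambda_i$ such that $d_i=\lambda_id$ satisfies
$$\frac{\ell_i}{6\ell_{i+1}^2}<d_i\le\frac{\ell_i}{3\ell_{i+1}^2}.\tag{3}$$
The left inequality also holds for $i=0$. Since $e^{y/2}\ge12y^3$ for $y\ge30$, we obtain
$$d_{i-1}\ge2\ell_ie^{\ell_i/2}\ge9\ell_i\qquad(1\le i\le r).\tag{4}$$
For $0<i<r$, the ratio $\kappa_i=\lambda_{i-1}/\lambda_i$ is therefore at least $2e^{\ell_i/2}$. In particular, it is an integer and $\phi(\kappa_i)\ge\ell_i/4$.

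Divide $[0,1)$ into intervals of length $\lambda_i$, called *$i$-cells*. Let $G_i$ consist of the edges whose ends lie in the same $i$-cell. Then $G=G_0\supseteq G_1\supseteq\cdots$, and the degree of each vertex in $G_i$ is binomial with mean $d_i$.

At stage $i$, where $0\le i<r$, a vertex is *exposed* if, for some $1\le j\le i$, it is an end of an edge of $G_j$ presented in round $j$. It is *clean* if neither it nor any of its neighbors in $G_i$ is exposed. The *view* at stage $i$ consists of the earlier views, the $i$-cell of every vertex, and the exposed vertices with their exact positions.

**Lemma 6** *The view at stage $i$ determines all answers in the first $i$ rounds, and hence the schedule of round $i+1$. Given this view, the positions of the unexposed vertices are independent and uniform in their $i$-cells.*

**Proof:** This is clear for $i=0$. Given the view at stage $i-1$, first reveal all the $i$-cells. The positions that were unknown are now independent and uniform in these cells. The cells and the schedule of round $i$ determine which vertices become exposed, so revealing those positions does not affect the others. Every edge presented in round $i$ either joins different $i$-cells or has both ends exposed. Its direction is therefore determined. ∎

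**Lemma 7** *Let $a_{i,v}$ be the number of edges of $G_i$ at $v$ scheduled in round $i+1$. Then*
$$\mathbf E\sum_{v\text{ clean at stage }i}\phi(a_{i,v})\le2\mu n.$$

**Proof:** Condition on the view at stage $i$, and let $v$ be clean. The positions of $v$ and its neighbors in $G_i$ are independent and uniform in one cell. The direction of every other edge at $v$ is determined by the view. Apply Lemma 1, giving the rule all positions except $x_v$. By (1), the edges at $v$ cost at least $\phi(a_{i,v})$ expected mistakes. Each mistake is counted at most twice. ∎

**Lemma 8** *Let $\beta_i$ be the expected fraction of vertices that are not clean at stage $i$. Then $\beta_i\le3/\ell_{i+1}$ for $0\le i<r$.*

**Proof:** We use induction, starting from $\beta_0=0$. Condition on the view at stage $i-1$, and let $v$ be clean at that stage. Each of its edges in $G_{i-1}$ belongs to $G_i$ with probability $1/\kappa_i$. So $v$ becomes exposed with probability at most
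$$\min\left\{1,\frac{a_{i-1,v}}{\kappa_i}\right\}\le\frac{\phi(a_{i-1,v})}{\phi(\kappa_i)},$$
where we have used that $\phi$ is increasing and concave with $\phi(0)=0$. By Lemma 7, the expected fraction of exposed vertices at stage $i$ is at most
$$\beta_{i-1}+\frac{8\mu}{\ell_i}\le\frac{3+2\ell}{\ell_i}.$$

An exposed vertex of degree $X$ in $G_i$ prevents at most $1+X$ vertices from being clean, and
$$1+X\le3d_i+2^{X-2d_i}.$$
We sum the first term over the exposed vertices and the second over all vertices. For a binomial variable $X$ with mean $d_i$, we have $\mathbf E\,2^{X-2d_i}\le(e/4)^{d_i}\le e^{-d_i/3}$. Thus (3) and (4) give
$$\beta_i\le3d_i\,\frac{3+2\ell}{\ell_i}+e^{-3\ell_{i+1}}\le\frac{4+2\ell}{\ell_{i+1}^2}\le\frac3{\ell_{i+1}},$$
as required. ∎

It remains to consider the last round. If $v$ is clean at stage $r-1$, none of its edges in $G_{r-1}$ has been presented, so all must be scheduled in round $r$. By Chebyshev's inequality and (4), any given vertex has degree below $d_{r-1}/2$ in $G_{r-1}$ with probability at most $4/d_{r-1}\le1/\ell$. Lemmas 7 and 8 now give
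$$2\mu\ge\left(1-\frac4\ell\right)\phi\!\left(\frac{d_{r-1}}2\right)\ge\frac12\left(1-\frac4\ell\right)(\ell-2\ln\ell-\ln24)\ge\frac12(\ell-2\ln\ell-8).$$
This proves the theorem. ∎

For $\ell\ge30$ this bound is at least $n\ell/8$. For smaller $\ell$, Observation 1 gives $n/4$. Together with Theorem 2, these bounds yield our main result.

**Corollary 1** *For all $d,r\ge1$ and every $d$-regular graph $G$ on $n$ vertices,*
$$\frac{n\,\ell_r(d)}{120}\le R_r(G)\le9n\,\ell_r(d).$$

### 3.5 Deterministic Learning

A deterministic learner cannot rely on its sample to be spread through the order. We show that no other strategy makes up for this.

**Theorem 5** *For $n\ge2$ and $1\le r\le n$,*
$$D_r(K_n)=\Theta\!\left(\frac{n\ln n}{\ln(2+r/\ln n)}\right).$$
*The upper bound is achieved in polynomial time.*

**Proof:** We begin with the upper bound. In one round, the learner can present the edges from each object to all earlier objects, one object at a time. It predicts by a majority vote of the places still possible for the new object. This costs at most $n\lg n$ mistakes, which suffices when $r<\lceil\lg n\rceil$.

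Otherwise, let $b=1+\lfloor r/\lceil\lg n\rceil\rfloor$ and perform a $b$-way merge sort. A group of $b$ sorted lists is merged in $b-1$ rounds, each of which sweeps the objects of one list against the union of the preceding lists. All groups on a level share the same rounds. There are $\lceil\log_bn\rceil$ levels, so at most $r$ rounds are used. Each level costs at most $n$ mistakes. Since $2+r/\ln n\le b^3$ and $b\le n+1$, the upper bound follows.

For the lower bound, the adversary maintains an ordered partition of $V$ into *blocks*. No pair within a block has been presented, and all answers agree with the order of the blocks. The potential
$$\Phi=\sum_B|B|\ln|B|$$
is initially $n\ln n$. At the end it is zero, and the blocks specify a target consistent with all the answers.

When a schedule is announced, let $Q$ be the graph of scheduled pairs that lie within blocks. For $j=\lceil\lg n\rceil,\dots,1$ in turn, remove the largest set $V_j$ of remaining vertices in which every vertex has at least $2^{j-1}$ neighbors in $Q[V_j]$. This set, which may be empty, is the union of all sets with that property. The final remainder $V_0$ is independent in $Q$. For $j\ge1$, every nonempty subgraph of $Q[V_j]$ has a vertex of degree less than $2^j$. We may therefore fix a proper coloring $\gamma$ of $Q[V_j]$ with $2^j$ colors.

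Choose independent uniform numbers $x_v\in[0,1)$. Give the vertices of $V_0$ the label $(0,0,0)$. For $j\ge1$, give each $v\in V_j$ the label
$$\bigl(j,\ \lfloor q_jx_v\rfloor,\ \gamma(v)\bigr),\qquad q_j=2\cdot4^j.$$
There are at most $16^j$ labels beginning with $j$, and neighbors in $Q$ have different labels. The adversary splits each block by label, orders the parts lexicographically, and answers accordingly. This preserves the required properties of the blocks.

Define the *weight* of the round to be $Y=\sum_jj|V_j|$.

**Lemma 9** *For some choice of the numbers $x_v$, the learner makes at least $Y/24$ mistakes in the round.*

**Proof:** Let $v\in V_j$ with $j\ge1$. For $s\le2^{j-1}$, consider the $s$th scheduled edge of $Q[V_j]$ at $v$. Only the edges of $Q[V_j]$ at $v$ have answers that depend on $x_v$.

Except with probability at most $s/q_j$, the second coordinate of the label of $v$ differs from those of its first $s$ neighbors in this graph. In that case, the first $s$ answers are just the comparisons of $x_v$ with the numbers of those neighbors. A rule as in Lemma 1, given all numbers except $x_v$, can simulate the learner on this assumption. Hence the learner mispredicts the $s$th edge with probability at least
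$$\frac1{2(s+1)}-\frac s{q_j}\ge\frac1{4(s+1)}.$$

By (1), the edges at $v$ cost at least $\frac14\ln(1+2^{j-2})$ expected mistakes. This is at least $j/12$, because $1+2^{j-2}\ge2^{j/2}$. Summing over $v$ and dividing by two gives an expectation of at least $Y/24$. ∎

**Lemma 10** *For every $0<\theta<1$, the round decreases $\Phi$ by at most $n\theta/(1-\theta)+Y\ln(16/\theta)$.*

**Proof:** Give a label $\alpha$ beginning with $j$ the weight $p_\alpha=(1-\theta)(\theta/16)^j$. These weights sum to at most one. If a block of size $m$ splits into parts of sizes $m_\alpha$, Gibbs' inequality bounds its loss of potential by
$$\sum_\alpha m_\alpha\ln\frac m{m_\alpha}\le\sum_\alpha m_\alpha\ln\frac1{p_\alpha}.$$
Sum over the blocks and use $-\ln(1-\theta)\le\theta/(1-\theta)$. ∎

In every round, the adversary makes the choice provided by Lemma 9. If the learner makes $M$ mistakes in all, then
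$$n\ln n\le\frac{rn\theta}{1-\theta}+24M\ln\frac{16}\theta.$$
Taking $1/\theta=1+2r/\ln n$ gives
$$M\ge\frac{n\ln n}{48\ln(16+32r/\ln n)},$$
which proves the theorem. ∎

## 4 Learning with Unlimited Rounds

For $K_n$, Observation 1 and Winkler's algorithm leave a gap of a factor of two. In this section we close it by determining the best possible distribution of mistakes on every graph.

Number the vertices and the edges of $G$, and write its chromatic polynomial as
$$\chi_G(x)=\sum_j(-1)^j\omega_jx^{n-j}.$$
We use two classical interpretations of the coefficients.

- A *broken circuit* is the edge set of a cycle with its lowest-numbered edge removed. Whitney [22] proves that $\omega_j$ counts the sets of $j$ edges containing no broken circuit.
- Given an acyclic orientation, repeatedly delete the lowest-numbered remaining vertex together with all remaining vertices reachable from it. Greene and Zaslavsky [14] prove that $\omega_j$ counts the acyclic orientations for which this takes exactly $n-j$ steps.

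**Theorem 6** *For every $j$, a deterministic self-directed learner makes at most $j$ mistakes on at most $\omega_0+\dots+\omega_j$ of the concepts in $C_G$. There is a polynomial-time learner that attains this bound for all $j$ simultaneously.*

**Proof:** Encode the direction of each edge $e$ by a variable $y_e\in\{0,1\}$. Let $P_j$ be the space of real functions on $C_G$ given by polynomials of degree at most $j$ in these variables.

**Lemma 11** *The number of targets on which the learner makes at most $j$ mistakes is at most $\dim P_j$.*

**Proof:** For a target $\sigma$, let $F_\sigma(\tau)$ be $1$ if $\tau$ agrees with $\sigma$ on every edge that the learner mispredicts against $\sigma$, and $0$ otherwise. This is a product of one linear factor for each mistake. Thus $F_\sigma\in P_j$ for the targets in question.

Suppose $\tau\ne\sigma$ and $F_\sigma(\tau)=1$. At the first trial where the two sessions receive different answers, they present the same edge and make the same prediction. This prediction must be right for $\sigma$ and wrong for $\tau$.

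Record each session as a binary string, with a $1$ for each mistake. We have shown that the string for $\tau$ is lexicographically larger than the string for $\sigma$. In this order, the matrix $(F_\sigma(\tau))$ is triangular with ones on the diagonal. The functions $F_\sigma$ are therefore linearly independent. ∎

The next lemma is part of a theorem of Varchenko and Gelfand [21]. We include a proof for completeness.

**Lemma 12** $\dim P_j\le\omega_0+\dots+\omega_j$.

**Proof:** Write $y_A=\prod_{e\in A}y_e$. Choose a direction around a cycle $C$, and let $z_e\in\{y_e,1-y_e\}$ indicate that $e$ points in that direction. On every acyclic orientation,
$$\prod_{e\in C}z_e=\prod_{e\in C}(z_e-1)=0.$$
Subtracting cancels the terms of degree $|C|$. The remaining identity has leading part $\sum_{e\in C}\pm y_{C-e}$.

Suppose $A$ contains the broken circuit of $C$. Using this identity and $y_e^2=y_e$, we can express $y_A$ through monomials that have either lower degree, or the same degree and a smaller sum of edge numbers. Repeating, we see that $P_j$ is spanned by the $y_A$ for which $|A|\le j$ and $A$ contains no broken circuit. Whitney's theorem counts these. ∎

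The two lemmas prove the first assertion. To attain the bound, repeatedly call the following procedure on the lowest-numbered unmarked vertex.

*Visit*$(v)$

1. Mark $v$.
2. While some edge $\{u,v\}$ has not been presented, present it and predict $u\to v$. If this is a mistake, call *Visit*$(u)$.

A mistake always leads to an unmarked vertex. Indeed, a vertex whose call has finished has no edges left to present. If the call for $u$ is still active, there is a directed path from $u$ to $v$, and so the prediction is correct.

Each outermost call thus performs a depth-first search. It marks exactly the remaining vertices reachable from its root, and makes one mistake for each of them other than the root. The learner therefore makes $j$ mistakes exactly when there are $n-j$ outermost calls. By the theorem of Greene and Zaslavsky, this happens for $\omega_j$ targets. ∎

**Corollary 2** *$R_\infty(K_n)=n-H_n$, where $H_n=1+\frac12+\dots+\frac1n$.*

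**Proof:** For $K_n$ we have $\sum_j\omega_jz^j=\prod_{i=1}^n(1+(i-1)z)$. By Theorem 6, the least expected number of mistakes against a uniform target is
$$\frac1{n!}\sum_jj\,\omega_j=\sum_{i=1}^n\frac{i-1}i=n-H_n.$$
Renaming the objects at random gives this expectation against every fixed target. ∎

Winkler's algorithm makes one mistake for each object that is not the smallest seen so far. It therefore also attains this value when the objects are inserted in random order.

## 5 Conclusions and Open Problems

We have determined how the number of mistakes in learning a total order depends on the number of times the learner may announce a schedule. About $\log^*n$ announcements give a randomized learner nearly all the benefit of self-direction, while a deterministic learner needs polynomially many to come within a constant factor. Table 1 collects the bounds, with $\ell=\ell_r(d)$.

| Graph | Learner | Rounds | Lower Bound | Upper Bound |
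|---|---|---|---|---|
| Any | Randomized | $1$ | $\frac18\ln\lvert C_G\rvert$ | $\lg\lvert C_G\rvert$ † |
| $d$-regular | Randomized | $r$ | $n\ell/120$ | $n\ell+8n$ |
| $d$-regular, $\ell\ge30$ | Randomized | $r$ | $\frac n4(\ell-2\ln\ell-8)$ | $n\ell+8n$ |
| $K_n$ | Randomized | $\ln^*n+k$ | $n-H_n$ | $n+\frac{9n}{k+1}$ |
| $K_n$ | Randomized | $\infty$ | $n-H_n$ | $n-H_n$ |
| $K_n$ | Deterministic | $r\le n$ | $\Omega\!\left(\frac{n\ln n}{\ln(2+r/\ln n)}\right)$ | $O\!\left(\frac{n\ln n}{\ln(2+r/\ln n)}\right)$ |

Table 1: Mistake bounds by number of rounds. The entry marked † is the halving bound [16]. All other upper bounds are achieved in polynomial time.

Several questions remain. For fixed $r$, we have placed the leading constant of $R_r(K_n)$ between $1/4$ and $1$, and we do not know its value even for one round. We also do not know whether the excess of order $n/k$ in Theorem 3 is necessary. For irregular graphs, it would be interesting to find a parameter that determines $R_r(G)$ when $r\ge2$. Finally, our deterministic algorithm depends on merging sorted lists. Can a deterministic learner achieve $O_\epsilon(n)$ mistakes in $n^\epsilon$ rounds on every graph?
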